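# A Second-Order Successive Underestimation Method for Smooth Convex Multiplicative Programming Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the product of $p$ positive convex functions over a polytope in $R^n$, where $p$, $n$ and the polytope are fixed. The parametric approach yields an $\epsilon$-optimal solution from $O(\epsilon^{-(p-1)/2})$ convex subproblems. For $n\ge p-1$ this order is optimal if derivatives are bounded only up to second order. We show that it can be improved in every dimension once the Hessians are Lipschitz continuous: $O(\epsilon^{-(p-1)/2+c_n})$ subproblems and second-order evaluations suffice, with an explicit $c_n>0$. Neither strong convexity nor nondegeneracy is assumed. The gain $c_n$ is very small, and it has to be: for two factors, no algorithm in this oracle model can gain more than $3^{-n}/2$.

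**Key words.** global minimization, convex multiplicative function, successive underestimation method, optimal value function, oracle complexity.

## 1. Introduction

Kuno and Konno [7] reduced the minimization of a product of two positive convex functions to a search over one parameter, each step of which solves a convex program. Their Theorem 3.1 states that the resulting procedure, PSUM, is finite for every tolerance $\epsilon>0$. Kuno, Yajima and Konno [8] extended the reduction to $p$ factors and $p-1$ parameters.

Later work quantified the effort. The problem is NP-hard even for two linear factors [10], and fully polynomial approximation schemes are given in [4, 5, 11]. The best general bound we know is $O(\epsilon^{-(p-1)/2})$ subproblems. It follows from a parameter grid of mesh $\sqrt\epsilon$, by the type of argument used by Vavasis [15] for indefinite quadratic programs. For one parameter, the same order $\epsilon^{-1/2}$ governs the sandwich algorithm [14] and piecewise constant approximations of solution paths [3].

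Faster rates for solution paths are known under assumptions that involve uniform or strong convexity [9, 12]. Without them, the optimal value function of a smooth convex program may fail to be twice continuously differentiable, as Kiselman [6] showed for shadows of convex bodies. Smoothness alone allows a search by quadratic Taylor models with $O(\epsilon^{-n/3})$ evaluations. For two factors, this beats $\epsilon^{-1/2}$ only when $n=1$.

We prove that Lipschitz continuous Hessians lower the exponent in every fixed dimension. The bound is

$$O\big(\epsilon^{-(p-1)/2+c_n}\big),\qquad c_n=\frac{1}{36(n+1)(18n+36)^{n+1}} . \tag{1.1}$$

For $p=2$ we also prove the lower bound $\Omega(\epsilon^{-1/2+3^{-n}/2})$. Thus the optimal exponent is strictly less than $1/2$ for each $n$, and it tends to $1/2$ at least exponentially fast.

Our assumptions are stronger than those of [7] in two respects: the constraints are linear, and the Hessians are Lipschitz continuous. The hidden constants depend on the dimension and the polytope. The result concerns the order of complexity, and we claim no practical speedup.

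In Section 2 we define the master problem and build an underestimating function from regularized Hessians. Section 3 gives the algorithm for one parameter and the main estimate, which says that these Hessians account for nearly all the curvature of the optimal value function. Section 4 treats several factors, the generalized problem of [7], and the strongly convex case. Section 5 gives the lower bounds.

## 2. Master Problem and Its Curvature

### 2.1. DEFINITION OF THE MASTER PROBLEM

Let $X\subset R^n$ be a nonempty polytope and let $p\ge2$. We study

$$(\mathrm{CMP})\quad \text{minimize } f_1(x)\cdots f_p(x)\quad\text{subject to } x\in X .$$

ASSUMPTION A. *There are a compact convex set $Y$, containing $X$ in its interior, and known numbers $0<\alpha<\beta$ with the following properties. Each $f_m$ is convex and twice differentiable on $Y$, with $\alpha\le f_m\le\beta$. Its gradient and Hessian have norm at most $\beta$, and its Hessian is $\beta$-Lipschitz.*

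A feasible point is *$\epsilon$-optimal* if its value exceeds the minimum by at most $\epsilon\in(0,1]$. Constants in $O(\cdot)$ depend only on $n,p,X,Y,\alpha,\beta$ unless stated otherwise.

Following [7, 8], put $q=p-1$ and

$$G(\xi,x)=\sum_{m=1}^{q}\xi_mf_m(x)+\frac{f_p(x)}{\xi_1\cdots\xi_q}. \tag{2.1}$$

By the arithmetic–geometric mean inequality, the minimum over $\xi>0$ is $p(f_1\cdots f_p)^{1/p}$, and it is attained in $[\alpha/\beta,\beta/\alpha]^q$. Hence an $\epsilon$-optimal pair for $G$ gives an $O(\epsilon)$-optimal solution of (CMP). After rescaling the box we have a problem of the form

$$(\mathrm{MP})\quad\text{minimize } G(s,x)\quad\text{subject to } s\in[0,1]^q,\ x\in X .$$

We use only the following properties. On a fixed convex neighbourhood of $[0,1]^q\times X$, the function $G$ is convex in $x$, its gradient and Hessian in $(s,x)$ have norm at most $L$, and its Hessian is $L$-Lipschitz. Here $L\ge1$ is known. Constants in statements about (MP) depend only on $q$, $X$, $L$ and the neighbourhood.

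The convex subproblem $\mathrm P(s)$ is to minimize $G(s,\cdot)$ over $X$. Its value is $h(s)$. A *call* is either the solution of one subproblem or the evaluation of the functions, with their first and second derivatives, at one point.

### 2.2. UNDERESTIMATING FUNCTIONS

Until the end of Section 3, let $q=1$ and write $t$ for $s$. Let $\delta$ be the reciprocal of a positive integer, and set

$$M=18(n+2),\qquad \mu_j=\delta^{M^j}\ \ (0\le j\le n+1),\qquad \mu=\mu_{n+1},\qquad \omega=\mu^3 .$$

Put $t_i=i\omega$ and $J_i=[t_i,t_{i+1}]$. Since $M$ is even, $\sqrt\omega$ is an integer multiple of $\omega$.

For each nonempty face $\Phi$ of $X$, including $X$ itself, choose a set $Z_\Phi\subset\Phi$ of $O(\omega^{-n})$ points such that every point of $\Phi$ is within $\omega$ of $Z_\Phi$. Let the columns of $E$ be an orthonormal basis of the direction space of $\Phi$. At a point $(t,z)$ with $z\in\Phi$, define

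$$g=E^T\nabla_xG,\qquad b=E^T\nabla_xG_t,\qquad H=E^T(\nabla_x^2G)E,$$

$$\kappa=-G_{tt}+b^T(H+\mu I)^{-1}b . \tag{2.2}$$

For a vertex, $g,b,H$ are void and $\kappa=-G_{tt}$. Formula (2.2) regularizes the classical sensitivity formula for $-h''$ [2].

A pair $(z,\Phi)$ with $z\in Z_\Phi$ is a *candidate at $t_i$* if

$$|g(t_i,z)|\le2L\omega,\qquad G(t_i,z)\le h(t_i)+3L\omega . \tag{2.3}$$

Let $k_i$ be the least value of $\kappa$ among these candidates, minus $4L^3\mu$.

LEMMA 2.1. *Candidates exist at each $t_i<1$, and $h(t)+k_it^2/2$ is concave on $J_i$.*

*Proof.* Let $t\in J_i$, and let $x$ solve $\mathrm P(t)$. Take the face $\Phi$ whose relative interior contains $x$, so that $g(t,x)=0$. Take $z\in Z_\Phi$ within $\omega$ of $x$. The points $(t,x)$ and $(t_i,z)$ are within $2\omega$ of each other, and $h$ is $L$-Lipschitz. Hence (2.3) holds.

Let $v=-(H+\mu I)^{-1}b$, evaluated at $(t_i,z)$. Then $|v|\le L/\mu$. The second derivative of $G$ at $(t_i,z)$ along $(1,Ev)$ is $-\kappa-\mu|v|^2$. At $(t,x)$ it is therefore at most

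$$-\kappa+2L\omega(1+L^2/\mu^2)\le-\kappa+4L^3\mu\le-k_i .$$

For small $|\tau|$ we have $h(t+\tau)\le G(t+\tau,x+\tau Ev)$, with equality at $\tau=0$. Thus $h''(t)\le-k_i$ wherever $h$ has a second-order expansion.

The function $h-Lt^2/2$ is a minimum of concave functions. So such an expansion exists almost everywhere, and the singular part of the measure $h''$ is nonpositive. The claim follows. □

For $[t',t'']\subset J_i$, define

$$U(t;t',t'')=\frac{(t''-t)h(t')+(t-t')h(t'')}{t''-t'}+\frac{k_i}{2}(t-t')(t''-t). \tag{2.4}$$

By Lemma 2.1, $h-U$ is concave on $[t',t'']$, and it vanishes at both ends. With $\bar t$ the midpoint,

$$0\le h(t)-U(t;t',t'')\le2\,[h(\bar t)-U(\bar t;t',t'')]. \tag{2.5}$$

Underestimators based on a curvature bound are standard; see, e.g., [1]. Our task is to show that the particular bounds $k_i$ are nearly exact. Let

$$u_i=-h'_+(t_i),\qquad \Delta_i=u_{i+1}-u_i-k_i\omega ,$$

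where $h'_+$ is the right derivative. The *defect* $\Delta_i$ is nonnegative, and it bounds the decrease of the slope of $h+k_it^2/2$ on $J_i$.

## 3. Algorithm for the One-Parameter Master Problem

### 3.1. THE PROCEDURE

**Procedure SUM2** $(\epsilon,\delta)$

1. Solve every $\mathrm P(t_i)$. Evaluate $G$ and its derivatives at $(t_i,z)$ for all $i$ and all $z\in\bigcup_\Phi Z_\Phi$, and compute the $k_i$. Put all the intervals $J_i$ on a list.
2. While the list is nonempty, remove an interval $[t',t'']$ and solve $\mathrm P(\bar t)$ at its midpoint. If $h(\bar t)-U(\bar t;t',t'')>\epsilon/2$, put its two halves on the list. Otherwise accept it.
3. Let $t^*$ minimize the piecewise quadratic function $U$ over the accepted intervals. Return $t^*$ and a solution of $\mathrm P(t^*)$. □

LEMMA 3.1. *The procedure returns an $\epsilon$-optimal solution of* (MP), *and its number of calls is*

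$$O\Big(\omega^{-n-1}+\epsilon^{-1/2}\sum_i\sqrt{\omega\Delta_i}\Big).$$

*Proof.* On accepted intervals, (2.5) gives $U\le h\le U+\epsilon$. Hence $h(t^*)\le\min h+\epsilon$.

The midpoint gap of a concave function is at most a quarter of the length of the interval times the decrease of its slope. So among the subintervals of $J_i$ of length $2^{-l}\omega$, at most

$$\min\{2^l,\ 2^{-l}\omega\Delta_i/(2\epsilon)\}$$

are split. The sum over $l$ is $O(\sqrt{\omega\Delta_i/\epsilon})$. Step 1 uses $O(\omega^{-n-1})$ calls. □

The main estimate is the following.

THEOREM 3.2. $\sum_i\sqrt{\omega\Delta_i}=O(\delta^{1/4})$.

The difficulty is that (2.2) misses the curvature produced by eigenvalues of $H$ far below $\mu$. In addition, the minimizer may move quickly among many points with different values of $\kappa$. The theorem is in the spirit of quantitative Sard theorems [16], but the smoothness it needs does not grow with $n$.

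Subtracting $Lt^2/2$ from $G$ adds $L$ to $\kappa$ and to $k_i$. It changes neither the candidates nor the defects. We may therefore assume that **$G$ is concave in $t$**. Then

- $\kappa\ge0$;
- the $u_i$ are nondecreasing, with total increase $O(1)$;
- $\sum_i\Delta_i=O(1)$.

By the last fact and the Cauchy–Schwarz inequality, the sum in Theorem 3.2 is $O(1)$. So we may also assume that $\delta$ is sufficiently small.

### 3.2. COMPARISON OF TWO CANDIDATES

The *size* of a set of indices is $\omega$ times its cardinality. We shall use two elementary facts.

First, a minimal subcover of a set by finitely many intervals covers no point more than twice. Indeed, among three intervals with a common point, one lies in the union of the other two.

The second fact is the Hardy–Littlewood inequality in discrete form.

LEMMA 3.3. *Let $(V_i)$ be nondecreasing with total increase $S$, and let $K>0$. The indices $i$ such that $|V_l-V_i|>K|t_l-t_i|$ for some $l$ have size at most $4S/K$.*

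*Proof.* For those $i$ with such an $l>i$, cover the cells $[t_i,t_{i+1})$ by the intervals $[t_i,t_l)$. A minimal subcover has total length at most $2S/K$. The case $l<i$ is symmetric. □

Call $i$ *tame* if $\sqrt\omega\le t_i\le1-\sqrt\omega$ and

$$|u_l-u_i|\le|t_l-t_i|/\delta\quad\text{for all } l. \tag{3.1}$$

The other indices have size $O(\delta)$. For tame $i$, fix a candidate $(z_i,\Phi_i)$ with the least value of $\kappa$, and call this value $\kappa_i$. Since $\Delta_i\ge0$, we have $k_i\le1/\delta$, so $\kappa_i=O(1/\delta)$.

Put $\eta=\sqrt\omega/\delta$. For $\tau=\pm\sqrt\omega$, concavity, (3.1) and (2.3) give

$$h(t_i)-u_i\tau-\tau^2/\delta\le h(t_i+\tau)\le G(t_i+\tau,z_i)\le h(t_i)+3L\omega+\tau G_t(t_i,z_i).$$

Using both signs of $\tau$, we obtain

$$G_t(t_i,z_i)=-u_i+O(\eta). \tag{3.2}$$

The matrix $H$ of this candidate has at most $n$ eigenvalues. Hence we can fix $j\in\{0,\dots,n\}$ such that none lies in $[\mu_{j+1},\mu_j)$. We call $(\Phi_i,j)$ the *type* of $i$. There are $O(1)$ types.

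Write $b=b'+b''$, where $b'$ belongs to the eigenvalues $\ge\mu_j$ and $b''$ to the eigenvalues $<\mu_{j+1}$. With $H^{-1}$ taken on the first group of eigenspaces, define

$$v_i=-H^{-1}b',\qquad a_i=-G_{tt}(t_i,z_i)+b'^TH^{-1}b' .$$

Comparison with (2.2) gives $a_i\le(1+\mu/\mu_j)\kappa_i$ and $|b''|^2\le2\mu_{j+1}\kappa_i$. Therefore

$$0\le a_i\le k_i+O(\delta)=O(1/\delta),\qquad |v_i|\le L/\mu_j,\qquad |b''|=O\big(\sqrt{\mu_{j+1}/\delta}\big). \tag{3.3}$$

LEMMA 3.4. *Let $i<l$ be tame indices of the same type $(\Phi,j)$, with $\tau=t_l-t_i\le\mu_j^4$. Then*

$$u_l-u_i\ge\tfrac12(a_i+a_l)\tau-O(\delta\tau+\eta). \tag{3.4}$$

*If moreover $|z_l-z_i|\le\mu_j^3$, then*

$$u_l-u_i\le\tfrac12(a_i+a_l)\tau+O\big(\delta\tau+\eta+\sqrt{\mu_{j+1}/\delta}\big). \tag{3.5}$$

*Proof.* If $\tau<\sqrt\omega$, both $u_l-u_i$ and $(a_i+a_l)\tau$ are $O(\eta)$, and the claims hold.

Let $\tau\ge\sqrt\omega$, and put $\hat z=z_i+\tau Ev_i$. This point lies in the affine hull of $\Phi$ and within $L\mu_j^3$ of $z_i$, so $G$ is defined at $(t_l,\hat z)$. The second derivative of $G$ at $(t_i,z_i)$ along $(1,Ev_i)$ is $-a_i$, and $b+Hv_i=b''$. Also $\tau^3/\mu_j^3\le\delta\tau^2$. Taylor's theorem and (2.3) now give

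$$G(t_l,\hat z)=G(t_i,z_i)+\tau G_t(t_i,z_i)-\tfrac12a_i\tau^2+O(\omega+\delta\tau^2),$$

$$g(t_l,\hat z)=\tau b''+O(\omega+\tau^2/\mu_j^2).$$

Define

$$D=G(t_l,z_l)-G(t_i,z_i)-\tau G_t(t_i,z_i)+\tfrac12a_i\tau^2 .$$

The gradient inequality for $G(t_l,\cdot)$ at $z_l$, together with (2.3), gives $G(t_l,z_l)\le G(t_l,\hat z)+O(\omega)$. Hence

$$D\le O(\omega+\delta\tau^2).$$

If $|z_l-z_i|\le\mu_j^3$, then $|z_l-\hat z|=O(\mu_j^3)$. The gradient inequality at $\hat z$ then gives

$$D\ge-O\big(\omega+\delta\tau^2+\tau\sqrt{\mu_{j+1}/\delta}\big).$$

The same bounds hold for the quantity $D'$ obtained by exchanging $i$ and $l$ and replacing $\tau$ by $-\tau$. By (3.2),

$$(D+D')/\tau=\tfrac12(a_i+a_l)\tau-(u_l-u_i)+O(\eta).$$

Since $\omega/\tau\le\eta$, both claims follow. □

### 3.3. A COVERING LEMMA

Suppose the indices fall into classes, and $u$ has slope about $a_i$ along each class. The next lemma says that two classes with different slopes can seldom occur close together.

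LEMMA 3.5. *Let $I$ be a set of tame indices, coloured with at most $N$ colours. Let $\delta\le\sigma\le1$ and $0<W\le1$, and assume $e:=\delta^4W/N^3\ge\omega$. Suppose that*

$$|u_l-u_i-a_i(t_l-t_i)|\le C(\sigma|t_l-t_i|+e) \tag{3.6}$$

*whenever $i,l\in I$ have the same colour and $|t_l-t_i|\le W$, where $C=O(1)$. Then there are $O(\delta/e)$ closed intervals, called pieces, such that:*

(i) *each piece has length at most $W$, its ends are points $t_i$ with $i\in I$ of a single colour, and no point lies in more than two pieces;*

(ii) *$|a_i-a_l|=O(\sigma)$ whenever $i,l\in I$ and $t_i,t_l$ lie in the same piece;*

(iii) *the indices $i\in I$ with $t_i$ in no piece have size $O(\delta)$.*

*Proof.* Cover $[0,1]$ by disjoint blocks of length $\lambda=\delta^3W/N^2$. Note that $\omega\le e\le\lambda$. Call a block *mixed* if it contains indices $i,i'\in I$ with

$$|a_i-a_{i'}|>(2C+1)\sigma .$$

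For each mixed block, fix such an ordered pair and record its two colours.

Consider two mixed blocks with pairs $(i,i')$ and $(l,l')$ and the same record. Put $\tau=t_l-t_i$ and $\tau'=t_{l'}-t_{i'}$, and suppose $|\tau|\le W/2$. Then $|\tau-\tau'|\le2\lambda$, so (3.6) applies both to $i,l$ and to $i',l'$.

By (3.1), $u_l-u_i$ and $u_{l'}-u_{i'}$ differ by at most $2\lambda/\delta$. Since $a_{i'}=O(1/\delta)$, we obtain

$$|a_i-a_{i'}|\,|\tau|\le2C\sigma|\tau|+O(\lambda/\delta).$$

Thus $|\tau|=O(\lambda/(\sigma\delta))=O(\lambda/\delta^2)$.

It follows that, for each record, any interval of length $W/2$ contains the first index of only $O(\delta^{-2})$ mixed blocks. The indices in mixed blocks therefore have size $O(N^2\lambda/(\delta^2W))=O(\delta)$.

In each unmixed block, take for every colour the interval from its first to its last occurrence. Keep a minimal subfamily covering the points $t_i$, $i\in I$, of that block. This yields $O(N/\lambda)=O(\delta/e)$ pieces with the stated properties. □

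### 3.4. PROOF OF THE MAIN ESTIMATE

We apply Lemma 3.5 twice: first within each type, and then across types. For a piece $Q$, we write $i_0,i_1$ for its end indices, $|Q|$ for its length, and $a_Q=a_{i_0}$.

*Proof of Theorem 3.2.*

**Step 1: one type.** Let $I$ consist of the tame indices of type $(\Phi,j)$. Colour $i$ by the cell containing $z_i$ in a grid of cubes of diameter $\mu_j^3$, and by the cell containing $a_i$ in a grid of intervals of length $\delta$. We may take $N$ to be a constant multiple of $\mu_j^{-3n-2}$.

With $\sigma=\delta$ and $W=\mu_j^4$, we have for small $\delta$

$$e\ge\mu_j^{9n+15}\ge\max\big\{\sqrt{\mu_{j+1}/\delta},\ \mu\big\},\qquad \mu\ge\eta\ge\omega .$$

Here we used $\mu_{j+1}=\mu_j^{18n+36}$ and $\mu_j\le\delta$. Lemma 3.4 therefore gives (3.6), and we obtain pieces for this type.

Let $Q$ be one of them. By (3.4) and (ii), there is a constant $C_1$ such that the numbers

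$$y_i=u_i-(a_Q-C_1\delta)t_i\qquad(i\in I,\ t_i\in Q)$$

satisfy $y_l\ge y_i-C_1\eta$ for $i<l$. Define $V^Q_m=0$ for $m<i_0$, and otherwise

$$V^Q_m=\max\{y_i-y_{i_0}: i\in I,\ i_0\le i\le\min(m,i_1)\}.$$

This sequence is nondecreasing, and

$$V_i^Q=y_i-y_{i_0}+O(\eta)\qquad(i\in I,\ t_i\in Q). \tag{3.7}$$

The ends of $Q$ have the same colour. So (3.6) and (3.7) bound the total increase of $V^Q$ by $O(\delta|Q|+e)$.

Let $V$ be the sum of the $V^Q$ over all pieces of all types. For each type, the pieces have total length at most 2, and their number is $O(\delta/e)$. Hence $V$ has total increase $O(\delta)$.

**Step 2: good indices.** Call a tame index $i$ *good* if

- $t_i$ lies in a piece of its own type, at distance more than $\mu$ from both ends, and
- $|V_l-V_i|\le\sqrt\delta\,|t_l-t_i|$ for all $l$.

By (iii) and the inequality $\mu\le e$, the first condition excludes indices of size $O(\delta)$. By Lemma 3.3, the second excludes size $O(\sqrt\delta)$.

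Let $i$ be good, and let $l$ be a tame index of the same type with $|t_l-t_i|\le\mu$. Then $t_l$ lies in the piece $Q$ given by the first condition. All summands of $V$ are nondecreasing, so $|V_l^Q-V_i^Q|\le\sqrt\delta\,|t_l-t_i|$. By (3.7) and (ii),

$$u_l-u_i=a_i(t_l-t_i)+O\big(\sqrt\delta\,|t_l-t_i|+\eta\big). \tag{3.8}$$

**Step 3: all types together.** Apply Lemma 3.5 to the good indices, coloured by type, with $N=O(1)$, $\sigma=\sqrt\delta$ and $W=\mu$. Now $e=\delta^4\mu/N^3\ge\eta$, so (3.8) gives (3.6).

Let $Q$ be one of the new pieces. Let $m_Q$ be the size of the set of indices in $[i_0,i_1)$ that are not good. Write $\sum_Q'$ for summation over the good indices in $[i_0,i_1)$.

For these indices, (3.3) and (ii) give $k_i\ge a_Q-O(\sqrt\delta)$. Monotonicity of $u$ and (3.6) yield

$$\sum\nolimits_Q'\Delta_i\le u_{i_1}-u_{i_0}-\big(a_Q-O(\sqrt\delta)\big)(|Q|-m_Q)\le a_Qm_Q+O(\sqrt\delta\,|Q|+e).$$

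By the Cauchy–Schwarz inequality,

$$\sum\nolimits_Q'\sqrt{\omega\Delta_i}\le\sqrt{a_Q|Q|\,m_Q}+O\big(\delta^{1/4}|Q|+\sqrt{e|Q|}\big). \tag{3.9}$$

Summing over the new pieces, we have

$$\sum|Q|\le2,\qquad \sum e=O(\delta),\qquad \sum m_Q=O(\sqrt\delta).$$

By (3.6) we also have $\sum a_Q|Q|\le\sum(u_{i_1}-u_{i_0})+O(1)=O(1)$. A second use of the Cauchy–Schwarz inequality shows that the right sides of (3.9) sum to $O(\delta^{1/4})$.

Every index not yet counted is not good, lies in no new piece, or is the right end of a piece. These indices have size $O(\sqrt\delta)$. Since $\sum_i\Delta_i=O(1)$, their contribution is also $O(\delta^{1/4})$. □

THEOREM 3.6. *Let $q=1$, let $c_n$ be as in* (1.1), *and take $\delta=1/\lceil\epsilon^{-4c_n}\rceil$. Then Procedure SUM2 returns an $\epsilon$-optimal solution of* (MP) *after $O(\epsilon^{-1/2+c_n})$ calls.*

*Proof.* We have $\delta^{1/4}\le\epsilon^{c_n}$ and $\delta\ge\epsilon^{4c_n}/2$. Since $12(n+1)M^{n+1}c_n=1/3$,

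$$\omega^{-n-1}=\delta^{-3(n+1)M^{n+1}}=O(\epsilon^{-1/3}).$$

Now apply Lemma 3.1 and Theorem 3.2. □

The remaining work is $O(1)$ real arithmetic operations per call.

## 4. Convex Multiplicative Programs and Their Generalizations

### 4.1. SEVERAL FACTORS

THEOREM 4.1 (main theorem). *Under Assumption A, an $\epsilon$-optimal solution of* (CMP) *over the polytope $X\subset R^n$ can be found deterministically with*

$$O\big(\epsilon^{-(p-1)/2+c_n}\big)$$

*calls. More generally,* (MP) *can be solved to accuracy $\epsilon$ with $O(\epsilon^{-q/2+c_n})$ calls.*

*Proof.* Restrict each of $s_2,\dots,s_q$ to a grid of mesh at most $\sqrt\epsilon$ that contains 0 and 1. On each of the resulting $O(\epsilon^{-(q-1)/2})$ lines, run Procedure SUM2 in $s_1$. Keep the best output.

Let $(s^*,x^*)$ be optimal, and round $s_2^*,\dots,s_q^*$ to the grid. A coordinate moves only if it lies in $(0,1)$, and then the corresponding partial derivative of $G$ vanishes at $(s^*,x^*)$. Rounding therefore increases $G$ by at most $Lq\epsilon/2$.

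The output is thus $O(\epsilon)$-optimal. Rescaling $\epsilon$ and using (2.1) completes the proof. □

### 4.2. THE SUM OF A CONVEX FUNCTION AND A PRODUCT

COROLLARY 4.2. *Let $f_0,f_1,f_2$ satisfy Assumption A, except that only $|f_0|\le\beta$ is required of the values of $f_0$. Then $f_0+f_1f_2$ can be minimized over $X$ to accuracy $\epsilon$ with $O(\epsilon^{-1/2+c_n})$ calls.*

*Proof.* Use the master function of [7, Section 4],

$$G(\xi,x)=f_0(x)+\frac{\xi}{2}f_1(x)^2+\frac{1}{2\xi}f_2(x)^2,\qquad \alpha/\beta\le\xi\le\beta/\alpha .$$

It is convex in $x$, and its minimum over $\xi$ is $f_0+f_1f_2$. Theorem 3.6 applies. □

### 4.3. A STRONGLY CONVEX FACTOR

For comparison we record the much easier case in which small eigenvalues are absent. The argument is the usual one for smooth solution paths (cf. [9]).

PROPOSITION 4.3. *Suppose Assumption A holds and one factor is strongly convex with a known modulus. Then $O(\epsilon^{-(p-1)/3})$ calls suffice, with a constant that also depends on the modulus.*

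*Proof.* The solution $x(s)$ of $\mathrm P(s)$ is Lipschitz continuous in $s$. At each point $s$ of a grid of mesh $\epsilon^{1/3}$, compute $x(s)$ and the quadratic Taylor polynomial of $G$ at $(s,x(s))$.

Minimize this polynomial over the part of $[0,1]^q\times X$ in a cube of side $C\epsilon^{1/3}$ centred at $(s,x(s))$. This is a quadratic program of fixed size, which can be solved by enumerating faces. For a suitable constant $C$, one of the cubes contains an optimal pair. Every model has error $O(\epsilon)$ on its cube, so the point with the least model value is $O(\epsilon)$-optimal. □

## 5. Lower Bounds

We hide a small perturbation in one of many places, as is customary in lower bound proofs [13]. A chain of nested oscillations provides many such places while keeping the factors convex.

THEOREM 5.1. *Let $q=p-1\le n$, $X=[-1,1]^n$ and $Y=[-2,2]^n$. Consider positive convex factors on $Y$ whose values are bounded below, and whose derivatives of orders $0,\dots,\nu$ are bounded above, by suitable constants depending only on $n,p,\nu$. Suppose a randomized algorithm makes at most $T$ calls and finds an $\epsilon$-optimal solution with probability at least $1/2$ on every such instance. Then, as $\epsilon\to0$:*

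(a) *for $\nu\ge3$ and $d=\lfloor n/q\rfloor$,*

$$T=\Omega\big(\epsilon^{-q[1-(1-2/\nu)^d]/2}\big);$$

(b) *for $\nu=3$, $T=\Omega(\epsilon^{-q/3})$ even if $f_p$ is strongly convex with a suitable fixed modulus;*

(c) *for $\nu=2$, $T=\Omega(\epsilon^{-q/2})$.*

*Proof.* In cases (b) and (c), take $d=1$. Put $\theta=1-2/\nu$. For small $w>0$, define

$$w_d=w,\qquad w_j^\nu=16\,w_{j+1}^{\nu-2}\quad(1\le j<d).$$

Then $w_j$ is of order $w^{\theta^{d-j}}$, and $w_j\ge w$. For $y\in R^d$, let

$$\Gamma(y)=\sum_{j<d}w_j^\nu\big(y_{j+1}-\sin(y_j/w_j)\big)^2 .$$

Split $x$ into blocks $y^1,\dots,y^q\in R^d$ and a remainder $x'$. The *base instance* is

$$f_m=3+y^m_1\quad(m\le q),\qquad f_p=\frac1{f_1\cdots f_q}+|x'|^2+\sum_{m=1}^q\Gamma(y^m).$$

Its derivatives up to order $\nu$ are bounded independently of $w$, and $f_1\cdots f_p\ge1$.

*Convexity.* On $Y$, the second derivative of the $j$th term of $\Gamma$ in a direction $\zeta$ is at least

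$$2w_j^\nu\big(\zeta_{j+1}-\cos(y_j/w_j)\,\zeta_j/w_j\big)^2-6w_j^{\nu-2}\zeta_j^2\ \ge\ w_j^\nu\zeta_{j+1}^2-8w_j^{\nu-2}\zeta_j^2 .$$

After summation, each $\zeta_j^2$ with $j\ge2$ has coefficient at least $8w_j^{\nu-2}$. The function $1/(f_1\cdots f_q)$ has Hessian at least $5^{-q-2}I$ in the variables $y_1^m$. This absorbs the negative terms in $\zeta_1^2$ for small $w$. Hence

$$\nabla^2f_p\succeq c\,w^{\nu-2}I$$

for a constant $c>0$. When $d=1$, the function $f_p$ does not depend on $w$ and is strongly convex.

*The perturbations.* Let $Z$ be the set of points of $X$ with $x'=0$ whose blocks satisfy

$$y_d\in2\pi w_d\mathbb Z,\qquad y_j\in w_j(\arcsin y_{j+1}+2\pi\mathbb Z)\quad(j<d).$$

The base objective equals 1 on $Z$. Distinct points of $Z$ are at distance at least $2\pi w$, as the last differing coordinate of a block shows. Moreover,

$$|Z|\ge\prod_j\lfloor1/(\pi w_j)\rfloor^q=\Omega\big(w^{-q\nu(1-\theta^d)/2}\big). \tag{5.1}$$

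Fix a smooth function $\psi$ with values in $[0,1]$, supported in the unit ball, with $\psi(0)=1$. For $z\in Z$, *instance $z$* replaces $f_p$ by

$$f_p(x)-\gamma w^\nu\psi((x-z)/w).$$

We choose the constant $\gamma<c/2$ small enough to retain at least half of the modulus of strong convexity. Positivity and the derivative bounds also persist for small $w$.

Choose $w$ so that $\epsilon=\gamma w^\nu/2$. The minimum of instance $z$ is at most $1-2\epsilon$. Hence all its $\epsilon$-optimal solutions lie within $w$ of $z$.

*The calls.* An evaluation has the same answer as in the base instance for all but at most one $z$. The same holds for a subproblem. To see this, scale its objective so that $f_p$ has coefficient 1, and let $\bar x$ be its solution in the base instance. Suppose $|\bar x-z|>2w$. On the feasible part of the support of the perturbation, the perturbed objective exceeds its value at $\bar x$ by at least

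$$(c/2-\gamma)w^\nu>0 .$$

So the solution and the value are unchanged. At most one $z\in Z$ is within $2w$ of $\bar x$.

Now fix the random choices of the algorithm, and run it for at most $T$ calls on the base instance. For all but at most $T$ points $z$, the run on instance $z$ is identical. The common output is correct for at most one of them. Averaging over the random choices gives $T+1\ge|Z|/2$, and (5.1) completes the proof. □

Part (c) shows that Theorem 4.1 needs more than bounded Hessians. Part (b) shows that Proposition 4.3 is sharp. Part (a) with $\nu=3$ applies to the class of Assumption A and gives the following conclusion.

COROLLARY 5.2. *For two factors on $X=[-1,1]^n$ under Assumption A, with $Y=[-2,2]^n$, $\alpha$ small enough and $\beta$ large enough, the optimal exponent $e_n$ of $1/\epsilon$ in the number of calls satisfies*

$$\frac12-\frac1{2\cdot3^{n}}\ \le\ e_n\ \le\ \frac12-c_n\ <\ \frac12 .$$

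We have not determined where the true gain lies between $c_n=n^{-(1+o(1))n}$ and $3^{-n}/2$. Nonlinear constraints and merely Hölder continuous Hessians also remain open.
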